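\documentclass{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{Approving updates to machine learning algorithms\\ as fast as bounded drift allows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy that approves modifications to a deployed machine learning algorithm should do little worse than abstaining, and it should keep up with the best available approval strategy.
Feng (2020) bounded the risk of one such policy, learning-to-approve (L2A), when the distribution drifts by at most $V$ per time point.
That bound exceeds the abstention cost $\delta$ by an amount that grows with the learning rate $\lambda$ and does not vanish with the horizon $T$.
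We introduce an anchored version of L2A.
Up to small remainder terms, its average risk with $m$ strategies is at most $\delta+\ln m/(\lambda T)$, and it trails every strategy by at most $\ln m/(\lambda T)+\rho$.
With large monitoring batches, the overhead is $\rho=\lambda^{-1}\ln\cosh(\lambda V)$ for $V\le\delta$, and there is a similar formula for $V>\delta$.
We prove that for $\delta\le1/2$ no policy has a smaller overhead, at any learning rate.
More generally, we determine the minimax regret under a given non-inferiority margin up to a factor $1+o(1)$.
For $V\ge\delta$ we also determine it when batches are much smaller than $\ln T$, where the drift bound turns out to give no first-order advantage.
\end{abstract}

\section{Introduction}

Prediction models in healthcare lose accuracy as patients and clinical practice change, so their developers want to keep updating them.
The US Food and Drug Administration has proposed that such updates be governed by a protocol agreed on in advance \citep{fda2019}.
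Following \citet{feng2020}, we write pACP for the part of this algorithm change protocol that approves modifications on the basis of their performance.

\citet{feng2020} studied pACPs that may abstain at a fixed cost $\delta$ and that face adaptive distributional shifts of size at most $V$.
The learning-to-approve (L2A) procedure of that paper runs exponential weights \citep{cbl2006} with learning rate $\lambda$ over $m$ approval strategies, one of which always abstains.
With $n$ monitoring observations at each of $T$ time points, its main theorem bounds the expected average risk by
\begin{align}
A\left(\delta+\frac{\ln m}{\lambda T}+\frac{\lambda}{8n}\right),
\label{eq:feng}
\end{align}
where $A$ is an explicit constant with $A\ge1+\frac{\lambda}{2}\min(1,\delta+V)$.
The regulator then takes the largest $\lambda$ for which \eqref{eq:feng} is below $\delta+\epsilon$, where $\epsilon$ is a non-inferiority margin.
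A tight margin therefore forces slow approval.
It is natural to ask how much of this cost is necessary.

Work in online learning gives partial answers.
One can have constant or smaller regret to a baseline together with sublinear regret to the best expert \citep{evendar2008,kapralov2011,sani2014,hu2026}, and sharp trade-offs are known for two experts \citep{koolen2013,zhang2026}.
These results make no use of a bound on the drift.
Optimistic methods do use one, and their regret scales with $V$ \citep{chiang2012,rakhlin2013,cbs2018}.
The closest results to ours are those of \citet{steinhardt2014} and \citet{chen2021}.
With noiseless monitoring they give risk $\delta+\ln m/(\lambda T)$, together with average regret $\ln m/(\lambda T)+c\lambda V^2$ for $c=1$ and $c=32$ respectively, provided that $\lambda V$ is small.
Thus a risk bound of the form $\delta+O(1/T)$ is not new in itself.
To our knowledge, however, the best possible guarantee under bounded drift has not been identified.
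For unrestricted losses, the analogous question was answered by \citet{vovk1998}.

We answer it here.
We design a pACP that removes both the factor $A$ and the term $\lambda/(8n)$ from \eqref{eq:feng} at every learning rate.
It replaces $c\lambda V^2$ by an explicit overhead below $\min(\lambda V^2/2,V,\delta)$, and we show that this overhead is exactly optimal.
The main new ingredient is an \textit{anchor}.
A strategy can gain much on the pACP only if some modification has low risk, and under bounded drift that modification is still good at the next time point.
Reserving a fixed share of each approval for it recovers part of the loss.

Section~\ref{sec:setup} describes the approval process.
Section~\ref{sec:methods} gives the procedure, its risk bounds, and the matching lower bounds.
Section~\ref{sec:compare} compares them with earlier bounds.
All proofs are in the Supplement.

\section{The process of approving modifications}
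\label{sec:setup}

We work in the framework of \citet{feng2020}.
Let $\mathcal F_t$ denote the history through time $t$.

\paragraph{Patient population}
The initial distribution of covariates and outcomes is $P_0$.
The distribution $P_t$ at time $t=1,\dots,T$ is $\mathcal F_{t-1}$-measurable.
After the approval at time $t$, we observe a batch of $n$ IID draws from $P_t$.

\paragraph{Model developer}
At time $t$ the developer submits an $\mathcal F_{t-1}$-measurable model $G_t$ from a class $\mathcal G$.
The loss $\ell$ takes values in $[0,1]$ and is convex in the prediction.
For $1\le k\le t$, let $R_{t,k}=\E_{P_t}\ell(G_k(X),Y)$, and let $\hat R_{t,k}$ be the empirical risk of $G_k$ on batch $t$.

\paragraph{Abstention}
Index $k=0$ stands for abstaining, which costs $\delta\in(0,1]$.
We set $R_{t,0}=\hat R_{t,0}=\delta$, so that $R_t$ and $\hat R_t$ are vectors in $[0,1]^{t+1}$.

\paragraph{Distributional shifts}
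Let $P_{t_1:t_2}$ be the uniform mixture of $P_{t_1},\dots,P_{t_2}$.
The following is Assumption~1 of \citet{feng2020}.

\begin{assumption}[Bounded drift]
\label{as:drift}
Almost surely, for all $t\le T$ and $w=1,\dots,W$,
\[
\sup_{g\in\mathcal G}\left|\E_{P_t}\ell(g(X),Y)-\E_{P_{\max(0,t-w):t-1}}\ell(g(X),Y)\right|\le V.
\]
\end{assumption}

\paragraph{Risk forecasts}
We forecast $\hat R_t$ by the vector $H_t$ with $H_{t,0}=\delta$ and $H_{t,k}=\hat R_{t-1,k}$ for $1\le k<t$.
The last entry $H_{t,t}\in[0,1]$ is an $\mathcal F_{t-1}$-measurable estimate submitted together with $G_t$.

\begin{assumption}[Validation]
\label{as:valid}
There is an $n'\le n$ such that, for all $t\le T$ and $z\in\mathbb R$,
\[
\E\exp\left(z\left[H_{t,t}-\E_{P_{t-1}}\ell(G_t(X),Y)\right]\right)\le\exp\left(z^2/(8n')\right).
\]
\end{assumption}

\noindent
By Hoeffding's lemma, this holds for a held-out validation set of size $n'$, which \citet{feng2020} also uses.
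A developer who trains on all the data can satisfy it with $n'=n$ by delaying each submission for one time point.
An \textit{environment} consists of a shift process and a developer.
It is \textit{admissible} if both assumptions hold.

\paragraph{pACPs and approval strategies}
An approval status at time $t$ is a probability vector $\theta$ on $\{0,\dots,t\}$, and $e_k$ denotes the point mass at $k$.
The deployed model abstains with probability $\theta_0$.
Otherwise it averages $G_1,\dots,G_t$ with weights proportional to $\theta_1,\dots,\theta_t$.
By convexity, its risk is at most $\theta^\top R_t$.
A pACP chooses a status from the past batches and the submissions so far.
We write $\bar R$ for the expectation of its risk averaged over the $T$ time points, and call it \textit{$\epsilon$-safe} if $\bar R\le\delta+\epsilon$ in every admissible environment.

We are given $m\ge2$ approval strategies, which propose statuses $\theta_t^{(0)},\dots,\theta_t^{(m-1)}$ from the same information.
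Strategy $0$ always abstains, and the others are arbitrary.
We score strategy $j$ by
\[
\bar R_j=\E\left[\frac1T\sum_{t=1}^T\theta_t^{(j)\top}R_t\right].
\]
This is its risk when it deploys model $k$ with probability $\theta^{(j)}_{t,k}$.
For hard approvals, or for a loss that is affine in the prediction, it is also the risk of its averaged model.
The \textit{regret} of a pACP is $\bar R-\min_j\bar R_j$.

\section{Learning to approve with an anchor}
\label{sec:methods}

\subsection{Anchoring the search over approval strategies}

Our procedure takes a learning rate $\lambda>0$, a drift tolerance $v>0$, and a positive probability vector $\pi$ on the strategies.
Set
\[
a=\min(v,\delta),\qquad b=\min\{2v,\max(1,2\delta)\},\qquad
f(x)=x+\frac1\lambda\ln\left(1-\frac xb\left(1-e^{-\lambda b}\right)\right).
\]
The overhead $\rho$, the anchor share $\gamma$, and the level of optimism $\eta$ are
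\begin{align}
\rho=\rho(\lambda,v)=f(a),\qquad\gamma=f'(a),\qquad
\eta=\begin{cases}\lambda+1/v-\lambda\coth(\lambda v)&\text{if }v\le\delta,\\ \lambda&\text{if }v>\delta.\end{cases}
\label{eq:params}
\end{align}
The function $f$ is concave on $[0,b]$, with $f(0)=0$, $f'<1$ and $f'(b/2)>0$.
Since $a\le b/2$, we have $0<\gamma<1$ and $0<\rho<a$.
When $v\le\delta$, the formulas become
\[
\rho=\frac{\ln\cosh(\lambda v)}{\lambda},\qquad1-\gamma=\frac{\tanh(\lambda v)}{\lambda v}.
\]

\begin{algorithm}
\DontPrintSemicolon
Initialize $w_1=\pi$.\;
\For{$t=1,\dots,T$}{
Receive $G_t$, the forecasts $H_t$, and the proposals $\theta_t^{(j)}$.\;
Choose a leader $k_t\in\arg\min_{0\le k\le t}H_{t,k}$ and set $\nu_t=H_{t,k_t}$.\;
Set the anchor $\phi_t=e_{k_t}$ if $\nu_t+v<\delta$, and $\phi_t=e_0$ otherwise.\;
For each $j$, set $\tilde\theta_t^{(j)}=e_{k_t}$ if $\theta_t^{(j)\top}H_t>\nu_t+2v$, and $\tilde\theta_t^{(j)}=\theta_t^{(j)}$ otherwise.\;
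Set $l_{t,j}=\max(0,\tilde\theta_t^{(j)\top}H_t-v)$ and $q_{t,j}\propto w_{t,j}\exp(-\eta l_{t,j})$.\;
Deploy the status $\hat\theta_t=\gamma\phi_t+(1-\gamma)\sum_jq_{t,j}\tilde\theta_t^{(j)}$.\;
Observe $\hat R_t$. If $\|\hat R_t-H_t\|_\infty>v$, raise an alarm and abstain from then on.\;
Set $w_{t+1,j}\propto w_{t,j}\exp\big(-\lambda\big[\theta_t^{(j)\top}\hat R_t+\rho\mathbf 1\{j\ne0\}\big]\big)$.\;
}
\caption{Anchored L2A. The vectors $q_t$ and $w_t$ are normalized to sum to one.}
\label{algo}
\end{algorithm}

Algorithm~\ref{algo} borrows three ideas.
Replacing a dominated proposal by the leader comes from \citet{cbs2018}.
Tilting the weights by a forecast is the usual optimistic step \citep{chiang2012,rakhlin2013}.
Charging $\rho$ to every strategy except abstention parallels the correction term of \citet{steinhardt2014}.
What is new is the anchor, together with the reduced optimism $\eta<\lambda$ that accompanies it when $v\le\delta$.

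\begin{theorem}
\label{thm:risk}
Run Algorithm~\ref{algo} with any $\lambda$, $v$ and $\pi$ in any environment, and let $\alpha$ be the probability of an alarm. Then
\begin{align}
\bar R&\le\delta+\frac{\ln(1/\pi_0)}{\lambda T}+\frac{\alpha}{T},\label{eq:safe}\\
\bar R&\le\bar R_j+\frac{\ln(1/\pi_j)}{\lambda T}+\rho(\lambda,v)+\frac{\delta-a}{T}+\alpha\qquad\forall j=1,\dots,m-1.\label{eq:fast}
\end{align}
If the environment is admissible and $v\ge V$, then $\alpha\le T(T+1)\exp(-n'(v-V)^2)$. If $v\ge1$, then $\alpha=0$.
\end{theorem}

\noindent
Take $\pi$ uniform and $v$ large enough that $\alpha\le\lambda T/(8n)$.
Then \eqref{eq:safe} is strictly smaller than \eqref{eq:feng}, whatever the values of the other parameters.
Moreover, any margin $\epsilon>0$ can be met at any learning rate, by taking $\pi_0$ close to one and $\alpha$ small.
Finally, since $\alpha\le1$, a violation of the assumptions adds at most $1/T$ to \eqref{eq:safe}.

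\subsection{The fastest safe rate of approval}

Always abstaining is perfectly safe, so \eqref{eq:safe} has to be judged together with \eqref{eq:fast}.
Given a prediction problem and a list of $m$ strategies, consider the smallest regret that an $\epsilon$-safe pACP can guarantee over admissible environments.
Let $\mathcal R^*$ be the supremum of this quantity over all prediction problems and lists.
Define
\[
L=\ln m+\ln\left(1+\frac{1}{\epsilon\sqrt T}\right),\qquad
\Gamma_v(\kappa)=\inf_{\lambda>0}\left\{\frac{\kappa}{\lambda}+\rho(\lambda,v)\right\}.
\]

\begin{theorem}
\label{thm:minimax}
Fix $V\in(0,1]$, $\delta\in(0,1/2]$ and $W\ge1$.
Let $T\to\infty$, and let $m\ge2$, $\epsilon\in(0,1]$, $n$ and $n'$ depend on $T$ in any way such that $L\to\infty$.
\begin{enumerate}
\item[(a)] If $n'/\ln(T/\epsilon)\to\infty$, then $\mathcal R^*=(1+o(1))\,\Gamma_V(L/T)$. The lower bound holds for all batch sizes.
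\item[(b)] If $n/\ln T\to0$ and $V\ge\delta$, then $\mathcal R^*=(1+o(1))\,\Gamma_1(L/T)$.
\end{enumerate}
In both cases Algorithm~\ref{algo} attains the upper bound.
\end{theorem}

\noindent
The condition $L\to\infty$ holds if $m\to\infty$ at any rate.
It also holds for fixed $m$ if $\epsilon=o(T^{-1/2})$.
Lemma~\ref{lem:dual} in the Supplement expresses $\Gamma_v$ through the binary relative entropy, and implies $\Gamma_v(\kappa)\sim\sqrt{2a(b-a)\kappa}$ as $\kappa\to0$.
So when $L=o(T)$,
\[
\mathcal R^*\sim\sqrt{\frac{2L}{T}}\times
\begin{cases}
V&\text{in (a) with }V\le\delta,\\
\sqrt{\delta(2V-\delta)}&\text{in (a) with }\delta\le V\le1/2,\\
\sqrt{\delta(1-\delta)}&\text{in (b), and in (a) with }V\ge1/2.
\end{cases}
\]

Part (a) also shows that the overhead is optimal at each individual learning rate.
Given $\lambda$, Lemma~\ref{lem:dual} provides a $\kappa>0$ with $\Gamma_V(\kappa)=\kappa/\lambda+\rho(\lambda,V)$.
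Take $m=\lceil e^{\kappa T}\rceil$ and $\epsilon=1$, which makes the safety constraint vacuous.
It follows that no pACP can guarantee regret $\ln m/(\lambda T)+\rho'+o(1)$ uniformly in $m$ with $\rho'<\rho(\lambda,V)$.
In particular, adding the guarantee \eqref{eq:safe} does not increase the overhead.

Theorem~\ref{thm:risk} asks for a tolerance that exceeds $V$ by about $\sqrt{\ln T/n'}$.
Part (b) shows that the threshold $\ln T$ is real.
Below it, and in particular for any fixed $n$, a drift bound $V\ge\delta$ gives the same leading term as no drift bound at all.

\section{Comparison with earlier bounds}
\label{sec:compare}

For this comparison we take $n=n'=\infty$, $v=V$ and uniform $\pi$, so that $\alpha=0$.
Table~\ref{table} evaluates the bounds in a setting used by \citet{feng2020}.
As the learning rate grows, \eqref{eq:feng} eventually becomes vacuous, whereas \eqref{eq:safe} decreases to $\delta$.

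\begin{table}[h]
\centering
\begin{tabular}{lcccc}
Learning rate $\lambda$&1&2&5&10\\
\toprule
Risk bound \eqref{eq:feng} for L2A&0.243&0.262&0.400&0.704\\
Risk bound \eqref{eq:safe} for anchored L2A&0.196&0.173&0.159&0.155\\
Optimal overhead $\rho(\lambda,V)$&0.030&0.054&0.096&0.121
\end{tabular}
\caption{Bounds for $\delta=0.15$, $V=0.3$, $m=10$ and $T=50$. In \eqref{eq:feng} we use the most favorable constant, $A=\lambda(\delta+V)/(1-e^{-\lambda(\delta+V)})$.}
\label{table}
\end{table}

A better analysis of the original L2A could not give \eqref{eq:safe}.
Suppose the two strategies are abstention and always deploying $G_1$, and the loss of $G_1$ alternates between $\delta-V/2$ and $\delta+V/2$.
L2A gives $G_1$ weight $\frac12$ at the good time points and $\frac12+\frac12\tanh(\lambda V/4)$ at the bad ones.
Its average risk is therefore $\delta+\frac V8\tanh(\lambda V/4)$ for every even $T$.

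The overhead $\rho$ is less than half of the $\lambda V^2$ of \citet{steinhardt2014}, and it needs no restriction on $\lambda$.
The standard analysis of optimistic exponential weights gives $\lambda V^2/2$, which improves to $\max_xf(x)$ if Hoeffding's lemma is replaced by the exact convexity bound.
That overhead is also paid against abstention.
It exceeds $\rho$ for every $\lambda$ because $f'(a)>0$, and the ratio tends to $b/a\ge2$ as $\lambda\to\infty$.

\section{Discussion}

We have determined how quickly a pACP can learn under bounded drift while remaining non-inferior to abstention.
The margin does not have to limit the learning rate.
It enters the optimal regret only through the logarithmic quantity $L$, in the same way as the number of strategies.

Several questions remain open.
Theorem~\ref{thm:minimax} does not cover bounded $L$, batch sizes between its two regimes, or small batches with $V<\delta$.
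It is also a worst case over lists of strategies, and a particular list, such as the three-parameter family of \citet{feng2020}, may allow a smaller regret.
Finally, Algorithm~\ref{algo} needs a tolerance fixed in advance and stops predicting once it is exceeded.
A practical protocol would need a rule for resuming after review, and we have not evaluated the procedure on clinical data.

\appendix

\section{A one-step inequality for Algorithm~\ref{algo}}

The aim of this section is Lemma~\ref{lem:step}, which controls a single time point.
When $v\le\delta$, we reduce it to the following inequality for two strategies.

\begin{lemma}
\label{lem:two}
Let $s>0$, $\tau=\tanh s$, $r=s/\tau-1$ and $\beta=s-r$. Then $0<\beta<\tau$, and for all $p\in[0,1]$ and $x\in[0,4]$,
\[
F(p,x):=\tau px+\ln\frac{1-p+pe^{\beta(x-2)-sx}}{1-p+pe^{\beta(x-2)}}\le\tau-\ln(1+\tau).
\]
\end{lemma}

\begin{proof}
Let $\psi(z)=e^z-1-z$.
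The ratio $\psi(z)/z^2=\int_0^1(1-u)e^{uz}\,du$ is increasing.
It equals $1/2$ at $z=0$ and exceeds $1/4$ at $z=-2$.
We first show that
\begin{align}
\tfrac56\tau\le\beta<\tau,\qquad(1-\tau)r^2\le\frac{\tau^2}{14},\qquad(1-\tau)\psi(2r)\le\frac{\tau^2}{3}.
\label{eq:facts}
\end{align}
All three claims use the series $r=\sum_{i\ge1}\tau^{2i}/(2i+1)$.
The first holds because
\[
0<\tau-\beta=(1-\tau)r\le\frac{\tau^2}{3(1+\tau)}\le\frac\tau6.
\]
For the second, the coefficient of $\tau^{2i}$ in $r^2$, for $i\ge2$, is
\[
\frac1{i+1}\sum_{j=1}^{i-1}\frac1{2j+1}\le\frac1{i+1}\left(\frac{i-1}7+\frac13+\frac15-\frac27\right)\le\frac17.
\]
Hence $(1-\tau)r^2\le\tau^4/(7(1+\tau))\le\tau^2/14$.
For the third, let $z=-\ln(1-\tau^2)$.
Comparing series gives $2r\le z-\tau^2/3-\tau^4/10$, and $z\ge\tau^2$ gives $\psi(z)\le\tau^4/(1-\tau^2)$.
Since $u\mapsto e^{-u}\psi(u)$ increases on $[0,\infty)$,
\[
\frac{(1-\tau)\psi(2r)}{\tau^2}\le\frac{\tau^2}{1+\tau}\,e^{-\tau^2/3-\tau^4/10}\le\frac{e^{-13/30}}2<\frac13.
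\]
The middle step holds because the expression is increasing on $(0,1]$: its logarithmic derivative is at least $2-\frac12-\frac23-\frac25>0$.

Now write $\zeta=x-2\in[-2,2]$ and
\[
\Lambda_p(z)=\ln(1-p+pe^z)-pz,\qquad S=(1+\tau)(1-p)+(1-\tau)pe^{-r\zeta}.
\]
Because $(1+\tau)e^{-2s}=1-\tau$, the numerator in $F$ equals $S/(1+\tau)$.
Using $\tau-\beta=(1-\tau)r$, we obtain the identity
\begin{align}
F(p,x)-\tau+\ln(1+\tau)=p(1-\tau)\psi(-r\zeta)-\Lambda_p(\beta\zeta)-(S-1-\ln S).
\label{eq:identity}
\end{align}
Both subtracted terms are nonnegative.
By \eqref{eq:facts} and the monotonicity of $\psi(z)/z^2$, the first term satisfies
\begin{align}
p(1-\tau)\psi(-r\zeta)\le
\begin{cases}p\tau^2\zeta^2/12&\text{if }\zeta\le0,\\ p\tau^2\zeta^2/28&\text{if }\zeta\ge0.\end{cases}
\label{eq:first}
\end{align}

Let $\sigma$ be the logistic function.
We have $\Lambda_{3/4}(0)=\Lambda_{3/4}'(0)=0$ and $\Lambda_{3/4}''(z)=\sigma'(\ln3+z)$.
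Since $2<2\ln3$ and $|(\ln\sigma')'|\le1$,
\begin{align}
\sigma'(\ln3+z)\ge\tfrac3{16}\quad\text{for }z\in[-2,0],\qquad
\sigma'(\ln3+z)\ge\tfrac3{16}e^{-z}\quad\text{for }z\ge0.
\label{eq:logistic}
\end{align}
Also, $\Lambda_p$ is concave in $p$ and $\Lambda_0=0$, so $\Lambda_p\ge\frac43p\Lambda_{3/4}$ for $p\le3/4$.
We consider four cases.

\textit{Case 1: $p\le3/4$ and $\zeta\le0$.}
By \eqref{eq:logistic} and \eqref{eq:facts}, $\Lambda_p(\beta\zeta)\ge p\beta^2\zeta^2/8\ge p\tau^2\zeta^2/12$.
By \eqref{eq:first}, the right side of \eqref{eq:identity} is at most zero.

\textit{Case 2: $p\le3/4$ and $\zeta\ge0$.}
Here $\Lambda_p(\beta\zeta)\ge p\psi(-\beta\zeta)/4\ge p\beta^2\zeta^2/16\ge p\tau^2\zeta^2/28$, with the same conclusion.

\textit{Case 3: $p\ge3/4$ and $\zeta\ge0$.}
Here $S\le1-\tau(2p-1)$, so
\[
S-1-\ln S\ge\tfrac12(1-S)^2\ge\tfrac12\tau^2(2p-1)^2\ge p\tau^2/7\ge p\tau^2\zeta^2/28.
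\]
The same conclusion follows.

\textit{Case 4: $p\ge3/4$ and $\zeta\le0$.}
Let $U_1$ and $U_2$ be the numerator and denominator in $F$. Then
\[
\partial_pF=\tau x-\frac{e^{\beta\zeta}(1-e^{-sx})}{U_1U_2}.
\]
Both $U_1$ and $U_2$ are nonincreasing in $p$, and hence so is $\partial_pF$.
At $p=3/4$,
\[
\partial_pF=\tau x-\tfrac{16}3\left[\sigma(\ln3+\beta\zeta)-\sigma(\ln3+\beta\zeta-sx)\right].
\]
We have $s\ge\tau$ and $\beta\zeta-\tau x\ge-2$, so by \eqref{eq:logistic} the bracket is at least $\frac3{16}\tau x$.
Thus $F(p,x)\le F(3/4,x)$, and Case~1 applies.
\end{proof}

\begin{lemma}
\label{lem:step}
Let $w$ be a positive probability vector on a finite set of items.
Suppose that $l_i\ge0$, $\max_il_i-\min_il_i\le2v$ and $y_i\in[l_i,l_i+b]$.
Let $q$ be the probability vector with $q_i\propto w_ie^{-\eta l_i}$.
Then for every $u\le\min(\delta,v+\min_iy_i)$,
\begin{align}
(1-\gamma)\sum_iq_iy_i+\gamma u+\frac1\lambda\ln\sum_iw_ie^{-\lambda y_i}\le\rho.
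\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
First suppose $v>\delta$, so that $\eta=\lambda$ and $u\le a$.
Let $z_i=y_i-l_i\in[0,b]$, and let $\bar z$ and $\bar l$ be the means of $z$ and $l$ under $q$.
Bound $e^{-\lambda z}$ by its chord on $[0,b]$, and apply Jensen's inequality to the denominator below:
\[
\sum_iw_ie^{-\lambda y_i}=\frac{\sum_iq_ie^{-\lambda z_i}}{\sum_iq_ie^{\lambda l_i}}\le\exp\left(\lambda[f(\bar z)-\bar z-\bar l\,]\right).
\]
So the left side of \eqref{eq:step} is at most $f(\bar z)-\gamma(\bar z-a)-\gamma\bar l$.
This is at most $f(a)$, because $f$ is concave, $\gamma=f'(a)$ and $\bar l\ge0$.

Now suppose $v\le\delta$.
Divide $y$, $l$ and $u$ by $v$, and use the notation of Lemma~\ref{lem:two} with $s=\lambda v$.
Then $y_i\in[l_i,l_i+2]$, $q_i\propto w_ie^{-\beta l_i}$, $u\le1+\min_iy_i$, and the $y_i$ differ by at most $4$.
Define $c$ by $e^{-sc}=\sum_iw_ie^{-sy_i}$.
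After multiplication by $\lambda$, the claim reads
\begin{align}
\tau\sum_iq_iy_i+(s-\tau)u-sc\le\ln\cosh s=s-\ln(1+\tau).
\label{eq:scaled}
\end{align}
By the definitions of $c$ and $q$, we have $\sum_iq_ie^{\beta l_i}(e^{-sy_i}-e^{-sc})=0$.
No term decreases if we replace $l_i$ by $y_i$ when $y_i\le c$, and by $y_i-2$ when $y_i>c$.
Hence $\sum_iq_id_i\ge0$, where
\[
d_i=e^{\beta(y_i-2\cdot\mathbf 1\{y_i>c\})}\left(e^{-sy_i}-e^{-sc}\right).
\]
Hold $y$, $u$ and $c$ fixed.
The left side of \eqref{eq:scaled} is affine in $q$, so it suffices to bound it at the vertices of the polytope of probability vectors with $\sum_iq_id_i\ge0$.
There are two kinds of vertex.

The first kind is a point mass at some $i$ with $y_i\le c$.
Since $u\le y_i+1$, the left side is then at most $s-\tau\le s-\ln(1+\tau)$.

The second kind has masses $1-p$ and $p$ at items $i$ and $j$ with $y_i<c<y_j$, and satisfies $(1-p)d_i+pd_j=0$.
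With $x=y_j-y_i\in(0,4]$, this equation says
\[
e^{-s(c-y_i)}=\frac{1-p+pe^{\beta(x-2)-sx}}{1-p+pe^{\beta(x-2)}}.
\]
Since $u\le y_i+1$, the left side of \eqref{eq:scaled} is at most $s-\tau+F(p,x)$.
Lemma~\ref{lem:two} completes the proof.
\end{proof}

\section{Controlling the average risk using anchored L2A}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Call a time point \textit{regular} if no alarm is raised at or before it.
Set $\nu_{T+1}=\min_k\hat R_{T,k}$ and $u_t=\min(\delta,\nu_t+v)\in[a,\delta]$.
At a regular time $t$, the definitions of the anchor and of the forecasts give
\begin{align}
\phi_t^\top\hat R_t\le u_t,\qquad\nu_{t+1}\le\min_k\hat R_{t,k}.
\label{eq:anchor}
\end{align}

\textit{Step 1: one time point.}
Fix a regular $t$.
Let $y_j=\tilde\theta_t^{(j)\top}\hat R_t$ and $\bar y_t=\sum_jq_{t,j}y_j$.
Each $y_j$ lies in $[0,1]$ and is within $v$ of its forecast, so $y_j\in[l_{t,j},l_{t,j}+b]$.
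These forecasts lie in $[\nu_t,\nu_t+2v]$, so the $l_{t,j}$ differ by at most $2v$.
If proposal $j$ was replaced by the leader, then
\begin{align}
y_j\le\nu_t+v<\theta_t^{(j)\top}H_t-v.
\label{eq:replaced}
\end{align}
Hence $y_j\le\theta_t^{(j)\top}\hat R_t$ for every $j$.

Form one item $(w_{t,j},l_{t,j},y_j)$ for each strategy.
If proposal $0$ was not replaced, then $l_{t,0}=\delta-a$ and $y_0=\delta$.
In that case we split item $0$ into two items.
Both have lower end $\delta-a$, their losses are $\delta-a$ and $\delta-a+b$, and their weights are $w_{t,0}(1-a/b)$ and $w_{t,0}a/b$.
The split leaves $\sum_iq_iy_i=\bar y_t$ unchanged.
By the definition of $\rho$, the two items contribute exactly $w_{t,0}e^{-\lambda(\delta-\rho)}$ to $\sum_iw_ie^{-\lambda y_i}$.
If proposal $0$ was replaced, then \eqref{eq:replaced} gives $y_0<\delta-v\le\delta-\rho$, so the unsplit item contributes at least as much.
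In both cases,
\[
\sum_iw_ie^{-\lambda y_i}\ge e^{\lambda\rho}Z_t,\qquad\text{where }
Z_t=\sum_jw_{t,j}\exp\left(-\lambda\big[\theta_t^{(j)\top}\hat R_t+\rho\mathbf 1\{j\ne0\}\big]\right).
\]
Every unsplit item has loss at least $\nu_{t+1}$ by \eqref{eq:anchor}, and the split items have loss at least $\delta-v$.
So Lemma~\ref{lem:step} applies with $u=u_{t+1}$, and gives $(1-\gamma)\bar y_t+\gamma u_{t+1}\le-\lambda^{-1}\ln Z_t$.
By \eqref{eq:anchor},
\begin{align}
\hat\theta_t^\top\hat R_t\le\gamma u_t+(1-\gamma)\bar y_t\le-\frac1\lambda\ln Z_t+\gamma(u_t-u_{t+1}).
\label{eq:round}
\end{align}

\textit{Step 2: summing over time.}
The quantity $Z_t$ is the normalizing constant in the update of $w_t$.
Summing \eqref{eq:round} and using $u_1\le\delta$ therefore gives, for every $j$, and for $t=0$ or $t$ regular,
\begin{align}
\sum_{t'=1}^t\big(\hat\theta_{t'}-\theta_{t'}^{(j)}\big)^\top\hat R_{t'}
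\le t\rho\mathbf 1\{j\ne0\}+\frac1\lambda\ln\frac{w_{t+1,j}}{\pi_j}+\gamma(\delta-u_{t+1}).
\label{eq:sum}
\end{align}
For $j\ge1$, the right side is at most $T\rho+\lambda^{-1}\ln(1/\pi_j)+\delta-a$.

\textit{Step 3: removing the boundary term for abstention.}
We claim that at every regular $t$,
\begin{align}
(1-\gamma)(\bar y_t-\delta)+\frac1\lambda\ln w_{t,0}\le0.
\label{eq:last}
\end{align}
Suppose first that proposal $0$ was not replaced, so that $\delta\le\nu_t+2v$.
Take the items of Step~1, and raise the loss of each $j\ge1$ to $l_{t,j}+b$.
All losses are now at least $\delta-v$.
This is trivial if $v>\delta$, and otherwise $l_{t,j}+b\ge\nu_t+v\ge\delta-v$.
Apply Lemma~\ref{lem:step} with $u=\delta$, and keep only the two split items inside the logarithm.
This gives
\[
(1-\gamma)\bar y_t+\gamma\delta+\frac1\lambda\ln w_{t,0}-\delta+\rho\le\rho,
\]
which is \eqref{eq:last}.

Suppose next that proposal $0$ was replaced, so that $\delta>\nu_t+2v$ and in particular $v<\delta$.
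Then $y_0\le\delta$, and $y_j\le\nu_t+3v\le\delta+v$ for all $j$.
Moreover $l_{t,0}$ is the smallest of the $l_{t,j}$, and $\eta>0$ by Lemma~\ref{lem:two}, so $q_{t,0}\ge w_{t,0}$.
Thus
\[
\lambda(1-\gamma)(\bar y_t-\delta)\le\tanh(\lambda v)(1-w_{t,0})\le-\ln w_{t,0},
\]
and the claim holds again.

Now combine \eqref{eq:sum} for $j=0$ at time $t-1$, the first inequality of \eqref{eq:round}, and \eqref{eq:last}.
For every regular $t$, we get
\begin{align}
\sum_{t'=1}^t\big(\hat\theta_{t'}^\top\hat R_{t'}-\delta\big)\le\frac1\lambda\ln\frac1{\pi_0}.
\label{eq:path}
\end{align}

\textit{Step 4: taking expectations.}
Extend the sums in \eqref{eq:sum} and \eqref{eq:path} from the last regular time to $T$.
If there is an alarm, this adds at most $T$ to the first sum.
It adds at most $1$ to the second, since the pACP abstains after the alarm.
All models and statuses at time $t$ are fixed before batch $t$ is drawn, so we may replace $\hat R_t$ by $R_t$ in expectation.
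The deployed risk is at most $\hat\theta_t^\top R_t$, and \eqref{eq:safe} and \eqref{eq:fast} follow.

\textit{Step 5: the probability of an alarm.}
No alarm is possible if $v\ge1$.
In an admissible environment, fix $1\le k\le t$, let $R'=\E_{P_{t-1}}\ell(G_k(X),Y)$, and write
\[
\hat R_{t,k}-H_{t,k}=(\hat R_{t,k}-R_{t,k})+(R_{t,k}-R')+(R'-H_{t,k}).
\]
The middle term is at most $V$ in absolute value.
Given $\mathcal F_{t-1}$, the first term has moment generating function at most $e^{z^2/(8n)}$.
The last term is $\mathcal F_{t-1}$-measurable, with moment generating function at most $e^{z^2/(8n')}$.
This is Assumption~\ref{as:valid} if $k=t$.
If $k<t$ it is Hoeffding's lemma, because $G_k$ is fixed before batch $t-1$.
So the sum of the two outer terms has moment generating function at most $e^{z^2/(4n')}$, and
\[
\Pr\big(|\hat R_{t,k}-H_{t,k}|>v\big)\le2e^{-n'(v-V)^2}.
\]
A union bound over the $T(T+1)/2$ pairs $(t,k)$ finishes the proof.
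\end{proof}

\section{Proof of the minimax regret}

Let $\kl(\mu\|p)$ be the relative entropy between Bernoulli distributions.
Given $v$, put $p=a/b\in(0,1/2]$ and
\[
D(\kappa)=\max\{d\in[0,p]:\kl(p-d\,\|\,p)\le\kappa\}.
\]

\begin{lemma}
\label{lem:dual}
For $\kappa>0$ we have $\Gamma_v(\kappa)=bD(\kappa)$ and
\begin{align}
\min\left\{p,\sqrt{p(1-p)\kappa}\right\}\le D(\kappa)\le\sqrt{\kappa/2}.
\label{eq:D}
\end{align}
Every $\lambda>0$ attains the infimum defining $\Gamma_v(\kappa)$ for some $\kappa>0$.
If $v\ge V$, then $\Gamma_v\le(v/V)\Gamma_V$.
\end{lemma}

\begin{proof}
By the Gibbs variational formula, $\rho=\max_{\mu\in[0,1]}\{b(p-\mu)-\kl(\mu\|p)/\lambda\}$.
The maximizer is $\mu_\lambda=pe^{-\lambda b}/(1-p+pe^{-\lambda b})$, which ranges over $(0,p)$.
Hence $\kappa/\lambda+\rho\ge bD(\kappa)$, with equality when $\kappa=\kl(\mu_\lambda\|p)$.
If instead $\kappa\ge\kl(0\|p)$, then $bD(\kappa)=a$, which is approached as $\lambda\to\infty$.
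The bounds \eqref{eq:D} follow from $2d^2\le\kl(p-d\|p)\le d^2/(p(1-p))$.

Finally, regard $\Gamma$ as a function of $(a,b)$ on the set $\{2a\le b\}$.
It is homogeneous of degree one, since it equals $bD(\kappa)$.
It is nondecreasing in each argument, since $\rho$ is.
Passing from $V$ to $v$ multiplies each of $a$ and $b$ by at most $v/V$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $\kappa=L/T$.
Since $L\to\infty$, \eqref{eq:D} shows that $T^{-1/2}$ is negligible compared with both $\Gamma_V(\kappa)$ and $\Gamma_1(\kappa)$.

\textit{Upper bounds.}
Let $\epsilon_0=\min(\epsilon,T^{-1/2})$.
In (a), take $v=V+\sqrt{\ln(2T(T+1)/\epsilon_0)/n'}$, which tends to $V$.
In (b), take $v=1$.
In both cases $\alpha\le\epsilon_0/2$.
Choose $\lambda$ with $\kappa/\lambda+\rho\le(1+1/T)\Gamma_v(\kappa)$.
As $b\le1$, \eqref{eq:D} gives $\lambda\ge\sqrt{\kappa/2}\ge2/\sqrt T$ for large $T$.

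Set $\pi_0=\exp(-\lambda T\epsilon_0/2)$ and divide the remaining mass equally.
By \eqref{eq:safe}, $\bar R\le\delta+\epsilon_0$, so the pACP is $\epsilon$-safe.
For $j\ge1$, the inequality $1/(1-e^{-z})\le1+1/z$ gives
\[
\frac1{\pi_j}\le m\left(1+\frac1{\epsilon_0\sqrt T}\right)\le2e^L.
\]
By Theorem~\ref{thm:risk}, the regret is at most $(1+\frac{\ln2}L)(1+\frac1T)\Gamma_v(\kappa)+\frac1T+\epsilon_0$.
Both upper bounds follow, using the last claim of Lemma~\ref{lem:dual} in (a).

\textit{Set-up for the lower bounds.}
We use randomly drawn strategies, as is classical in prediction with expert advice \citep{vovk1998,cbl2006}.
The dependence on $\epsilon$ is in the spirit of the loss--regret trade-off of \citet{kapralov2011}.
Let $a,b,p$ and $D=D(\kappa)$ correspond to $v=V$ in (a) and to $v=1$ in (b).
Set $K=\lceil\sqrt T\rceil$ and $p'=\lceil pK\rceil/K$.

Each of the last $N=(1-o(1))T$ time points has a \textit{pattern} $x_t\in\{0,1\}^K$.
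The patterns are independent and uniform among the vectors with exactly $p'K$ ones, and $x$ denotes the whole sequence.
Each strategy $j\ge1$ has a \textit{code} $c_{j,t}\in\{1,\dots,K\}$.
It abstains before the last $N$ time points.
At each of those time points, $K$ models are placed in numbered slots, and it deploys the model in slot $c_{j,t}$.
Let $B_j=\sum_tx_{t,c_{j,t}}$.

For each $x$ we construct an admissible environment, or a mixture of admissible environments, with the following two properties.
\begin{enumerate}
\item[(P1)] When $x$ is random, every available model has conditional expected risk at least $\delta$, given what the pACP has seen.
\item[(P2)] When $x$ is fixed, $T(\delta-\bar R_j)=\omega b(pN-B_j)$ for all $j\ge1$, where $\omega=1-o(1)$ does not depend on $x$, $j$ or the codes.
\end{enumerate}
In both constructions the covariate is a vector with entries in $[0,1]$, the outcome is $Y=0$, and $\ell(z,y)=|z-y|$.
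The class $\mathcal G$ consists of the coordinate projections and the constants in $[0,1]$.
Assumption~\ref{as:drift} is then a condition on the mean of each coordinate.
The developer begins by submitting the projections one at a time.
It always reports the exact risk of its submission under $P_{t-1}$, so Assumption~\ref{as:valid} holds.

\textit{Construction for (a).}
There are $W+1$ banks of $K$ coordinates, and every $P_t$ is a point mass.
A coordinate at rest equals $\max(V,\delta)$.
All coordinates rest until every projection has been submitted, which leaves $N=T-(W+1)K$ time points.
From then on the developer submits the constant $1$, and the banks are active in turn, one per time point.
The coordinates of the active bank fill the slots, and its coordinate $i$ equals $\delta-a+bx_{t,i}$.
The other banks rest.

Both $\delta-a$ and $\delta-a+b$ lie in $[0,1]$ and are within $V$ of the resting value.
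Each coordinate is active at most once in any $W+1$ consecutive time points, so Assumption~\ref{as:drift} holds.
An active coordinate has conditional mean $\delta-a+bp'\ge\delta$, which gives (P1).
Property (P2) holds with $\omega=1$.
The batch size plays no role.

\textit{Construction for (b).}
If $V\ge1/2$, then $\Gamma_V=\Gamma_1$ and the first construction applies.
So assume $\delta\le V<1/2$.
Each coordinate has a level $z\in[0,1]$, initially $1/2$.
Independently across coordinates and observations, it equals $1/2$ with probability $2V$ and equals $z$ otherwise.
Its mean is thus $V+(1-2V)z\in[V,1-V]$.

Let $C_0=\lceil W/V\rceil$, $C_1=C_0+W$ and $C=2C_1+1$.
In a \textit{cycle} of $C$ time points, the level moves in $C_0$ equal steps from $1/2$ to a fresh fair bit, stays there for $2W+1$ further time points, and returns in $C_0$ equal steps.
The middle time point of the cycle is \textit{active}.
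A coordinate is \textit{unseen} if all its observations in the first $C_1$ time points of the cycle equal $1/2$.
This has probability $(2V)^{nC_1}$, whatever its bit.

There are $C$ banks of $M=\lceil4K(2V)^{-nC_1}\rceil$ coordinates.
Since $n=o(\ln T)$, we have $M=T^{1/2+o(1)}$.
After all projections have been submitted, the banks run through staggered cycles, so that exactly one bank is active at each of the last $N=T-CM-C_1$ time points.

At such a time $t$, consider the ordered lists of $K$ distinct unseen coordinates of the active bank whose bits spell $x_t$.
If there are any, one is chosen uniformly to fill the slots.
For this time point only, the listed coordinates equal their bits with probability one.
The developer announces the list, or its absence, by submitting a constant in $[1/2,1]$ that encodes it.
If there is no list, all strategies abstain.
Once the bits and the randomness used to choose the lists are fixed in advance, $P_t$ and $G_t$ are $\mathcal F_{t-1}$-measurable.
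So we have defined a mixture of environments.

These environments are admissible.
A change of level moves a mean by at most $V/W$ per time point.
A listed coordinate moves by exactly $V$ for one time point, and its mean is otherwise constant for $W$ time points on either side.
Hence Assumption~\ref{as:drift} holds.

Given the past observations, the bits of the unseen coordinates are independent and fair.
The probability that a list exists depends on $x_t$ only through its number of ones, which is fixed.
By symmetry, the list, when it exists, is uniform among the ordered $K$-tuples of unseen coordinates.
So the announcement carries no information about $x_t$, and each listed coordinate has conditional mean $p'\ge p=\delta$.
Every other model has risk at least $V\ge\delta$, which gives (P1).

For each bit value, the number of unseen coordinates with that bit is binomial with mean at least $2K$.
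By Chebyshev's inequality, a list exists with probability $\omega\ge1-4/K$.
This probability is the same in every cycle, which gives (P2).

\textit{Choosing the codes.}
Fix $\xi\in(0,1)$ and let $\mu=p-(1-\xi)D\ge\xi p$.
By convexity, $N\kl(\mu\|p)\le(1-\xi)L$.
Let $\chi$ be the probability that a $\mathrm{Bin}(N,p')$ variable is at most $\mu N+\sqrt T$.
We bound it from below by a change of measure.

Under $\mathrm{Bin}(N,\mu)$, the event $|B-\mu N|\le\sqrt T$ has probability at least $3/4$.
On this event, the log-likelihood ratio against $\mathrm{Bin}(N,p')$ is
\[
N\kl(\mu\|p')+(\mu N-B)\ln\frac{p'(1-\mu)}{\mu(1-p')}\le(1-\xi)L+O(\sqrt L),
\]
with constants that depend only on $p$ and $\xi$.
To see this, note that $0\le p'-p\le T^{-1/2}$, and that $p'-\mu=O(\sqrt{L/T})$ by \eqref{eq:D}.
Both the displayed logarithm and the derivative of $\kl(\mu\|\cdot)$ on $[p,p']$ are $O(p'-\mu)$.
It follows that $\chi\ge\frac34\exp(-(1-\xi)L-O(\sqrt L))$, and hence $\chi e^L\to\infty$.

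Draw all the $c_{j,t}$ independently and uniformly.
Given $x$, the $B_j$ are then independent $\mathrm{Bin}(N,p')$ variables.
By averaging, we can fix the codes so that the set
\[
\mathcal E=\Big\{x:\min_{j\ge1}B_j\le\mu N+\sqrt T\Big\}
\]
has probability $Q\ge1-(1-\chi)^{m-1}$.
In particular, $(1-Q)/Q\le1/((m-1)\chi)$.

\textit{Conclusion.}
Take any $\epsilon$-safe pACP, and let $\Delta/T$ be its worst-case regret against these strategies.
Let $g(x)=T(\delta-\bar R)$ under the environment, or mixture, for $x$.
By (P1), $\E g(x)\le0$.
Safety and the comparison with strategy $0$ give $g(x)\ge-\min(\epsilon T,\Delta)$ for all $x$.
By (P2), $g(x)\ge h-\Delta$ on $\mathcal E$, where
\[
h=\omega b\big((1-\xi)DN-\sqrt T\big)=(1-\xi-o(1))\,TbD.
\]
If $\Delta<h$, these facts give $0\ge Q(h-\Delta)-(1-Q)\min(\epsilon T,h)$.
Using $e^L=m(1+1/(\epsilon\sqrt T))$, we conclude in every case that
\[
\Delta\ge h-\frac{\min(\epsilon T,h)}{(m-1)\chi}\ge h-\frac{2(h+\sqrt T)}{\chi e^L}=(1-o(1))h.
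\]
Since $\xi$ was arbitrary, $\mathcal R^*\ge(1-o(1))bD$.
By Lemma~\ref{lem:dual}, $bD$ equals $\Gamma_V(\kappa)$ in (a) and $\Gamma_1(\kappa)$ in (b).
\end{proof}

\end{document}
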